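\documentclass[11pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\CSR}{\ensuremath{\mathsf{ConStR}}}
\newcommand{\Out}{\mathsf{Out}}
\newcommand{\Op}{\mathsf{O}}
\newcommand{\aga}{\mathsf{a}}
\newcommand{\agb}{\mathsf{b}}
\newcommand{\ext}[1]{\|#1\|}

\begin{document}

\title{Bisimulations for Conditional Local Strategic Reasoning:\\
a Short Invariance Proof and a Corrected Hennessy--Milner Property}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Goranko and Ju introduced the logic \CSR\ of conditional strategic reasoning, with a notion of bisimulation for it. Their main result has two halves: bisimilar states satisfy the same formulae, and in finite models the converse holds. We prove the first half in full generality, replacing their three separate arguments by one quantifier rule. The second half is false as stated whenever there are at least two agents: one model with four states refutes it for the full logic and for each of its three operators. We prove two corrected versions for finite models. One keeps the logic and weakens the bisimulation, and the other keeps the bisimulation and extends the logic.
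\end{abstract}

\section{Introduction}

Ann and Ben are going to lunch at one of two restaurants. On Monday, Ann picks the restaurant. On Tuesday she may again pick either one, but she may also leave the decision to Ben. So on Tuesday, unlike Monday, she has a single action after which Ben can get them to whichever restaurant he likes. Can a logic of strategic ability tell the two days apart?

Such questions are usually settled by a notion of bisimulation that matches the logic. For their logic \CSR, Goranko and Ju \cite{GJ} define bisimulations and state that they match it in two senses.\footnote{All references to statements in \cite{GJ} are to the arXiv version of February 2021. We have not compared it with the journal version.}
\begin{description}
\item[Invariance] (Proposition 5.2 of \cite{GJ}). In every game model, bisimilar states satisfy the same formulae.
\item[Hennessy--Milner property] (Proposition 5.3 of \cite{GJ}). In every finite game model, the relation of satisfying the same formulae is a bisimulation.
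\end{description}
We give a simpler proof of the first statement. The second cannot be proved as stated, because Monday and Tuesday satisfy the same formulae and are not bisimilar.

\paragraph{Related work and motivation.}
The logic \CSR\ adds three binary operators to Pauly's Coalition Logic \cite{Pauly}, and its bisimulations adapt those of Goranko and Enqvist \cite{GE}. In \cite{GJ}, invariance is proved by following the nested bisimulation conditions for each operator in turn, and the Hennessy--Milner property has a proof sketch. We know of no other proof of the former and no earlier counterexample to the latter.

There are general theories of bisimulation for neighbourhood models \cite{HKP}, monotone coalgebraic modalities \cite{GS}, conditional modalities \cite{BC} and unary bundled modalities \cite{DY}. Their bisimulation conditions quantify over sets of states, and so differ from those of \cite{GJ}. Our first correction follows their method. The form of our Transfer Lemma is modelled on the simulations of Gor\'in and Schr\"oder \cite{GS}. The idea of reading bisimulation conditions off truth conditions is also known; see Aucher \cite{Aucher}. Our counterexample and second correction draw on instantial neighbourhood logic \cite{INL,deGroot}, where it matters how many possibilities one modality can test together. The converse directions use the classical argument of Hennessy and Milner \cite{HM}. Our proofs assume no result from these works.

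\paragraph{Our contributions.}
The following hold for \CSR\ and for each fragment given by a non-empty set of its operators.
\begin{enumerate}
\item Invariance holds in all game models, by one argument common to the three operators (Theorem~\ref{thm:inv}).
\item With at least two agents, the Hennessy--Milner property fails (Proposition~\ref{prop:fail}).
\item A weaker notion, plan bisimulation, has invariance in all models and the Hennessy--Milner property in finite models (Theorem~\ref{thm:plan}).
\item The original bisimulations have both properties for an extension of the logic in which an operator may test several pairs of goals (Theorem~\ref{thm:plus}).
\end{enumerate}

\paragraph{Structure of the paper.}
Section~\ref{sec:prelim} recalls the definitions, and Section~\ref{sec:informal} explains the idea. Invariance is proved in Section~\ref{sec:inv}. Section~\ref{sec:hm} contains the counterexample and the two corrections, and Section~\ref{sec:end} concludes.

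\section{Preliminaries}\label{sec:prelim}

\paragraph{Game models.}
Fix a finite set of agents, whose subsets are called \textbf{coalitions}, and a non-empty set of atoms. A \textbf{game model} has a set $S$ of states and a set $V(p)\subseteq S$ for each atom $p$. At each state, every agent has a non-empty set of actions, and every choice of one action per agent determines an outcome in $S$. The model is \textbf{finite} if $S$ is finite.

A \textbf{joint action} $\sigma_A$ of a coalition $A$ at $s$ chooses an action at $s$ for each member of $A$. The non-empty set $\Out[s,\sigma_A]$ consists of the outcomes of its extensions to all agents. The joint action $\sigma_A\uplus\sigma_B$ follows $\sigma_A$ on $A$ and $\sigma_B$ on $B\setminus A$. For a pair $\sigma=(\sigma_A,\sigma_B)$ of joint actions at $s$, put
\[
G_s(\sigma)=\Out[s,\sigma_A],\qquad H_s(\sigma)=\Out[s,\sigma_A\uplus\sigma_B].
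\]
Thus $\emptyset\ne H_s(\sigma)\subseteq G_s(\sigma)$.

\paragraph{The logic \CSR.}
Each of the three operators has a quantifier prefix and a matrix, which depends on two sets $X,Y\subseteq S$:
\[
\begin{array}{c|c|l}
\Op & \text{prefix} & \text{matrix } M_s(\sigma;X,Y)\\ \hline
\Op_c & \exists\sigma_A\,\exists\sigma_B & G_s(\sigma)\subseteq X\ \wedge\ H_s(\sigma)\subseteq Y\\
\Op_\alpha & \exists\sigma_B\,\forall\sigma_A & G_s(\sigma)\subseteq X\ \to\ H_s(\sigma)\subseteq Y\\
\Op_\beta & \forall\sigma_A\,\exists\sigma_B & G_s(\sigma)\subseteq X\ \to\ H_s(\sigma)\subseteq Y
\end{array}
\]
Let $\Op^{A,B}(X,Y)$ be the set of states $s$ at which the prefix followed by the matrix is true. We omit $A,B$ when they are fixed. Formulae are given by
\[
\phi::=p\mid\top\mid\neg\phi\mid\phi\wedge\phi\mid\Op^{A,B}(\phi,\phi).
\]
The truth set $\ext\phi$ is defined as usual for atoms and Boolean connectives, and $\ext{\Op^{A,B}(\phi,\psi)}=\Op^{A,B}(\ext\phi,\ext\psi)$. In \cite{GJ} the three modal formulae are written $\langle A\rangle_c(\phi;\langle B\rangle\psi)$, $[A]_\alpha(\phi;\langle B\rangle\psi)$ and $[A]_\beta(\phi;\langle B\rangle\psi)$.

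Throughout, $\Op$ ranges over a fixed non-empty set $\Omega\subseteq\{\Op_c,\Op_\alpha,\Op_\beta\}$, both in formulae and in bisimulations. Taking all three operators gives \CSR. We write $s\equiv t$ if $s$ and $t$ satisfy the same formulae.

\paragraph{Bisimulations.}
For $R\subseteq S^2$ and $Z\subseteq S$, let $R[Z]=\{v\mid uRv\text{ for some }u\in Z\}$. Define the condition $F_\Op(s,t;R)$ as follows, with $\sigma$ chosen at $s$ and $\tau$ at $t$:
\[
\begin{array}{c|c|ll}
\Op & \text{prefix} & \text{matrix}\\ \hline
\Op_c & \forall\sigma_A\exists\tau_A\ \forall\sigma_B\exists\tau_B
 & G_t(\tau)\subseteq R[G_s(\sigma)] & \wedge\quad H_t(\tau)\subseteq R[H_s(\sigma)]\\
\Op_\alpha & \forall\sigma_B\exists\tau_B\ \forall\tau_A\exists\sigma_A
 & G_s(\sigma)\subseteq R^{-1}[G_t(\tau)] & \wedge\quad H_t(\tau)\subseteq R[H_s(\sigma)]\\
\Op_\beta & \forall\tau_A\exists\sigma_A\ \forall\sigma_B\exists\tau_B
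 & G_s(\sigma)\subseteq R^{-1}[G_t(\tau)] & \wedge\quad H_t(\tau)\subseteq R[H_s(\sigma)]
\end{array}
\]

\begin{definition}[Bisimulation]\label{def:bis}
A relation $R$ is a \textbf{bisimulation} if, whenever $sRt$, the states $s,t$ satisfy the same atoms, and $F_\Op(s,t;R)$ and $F_\Op(t,s;R^{-1})$ hold for all $\Op\in\Omega$ and all coalitions $A,B$.
\end{definition}

This is Definition 5.1 of \cite{GJ}. The three rows are its conditions A-Forth$_c$, B-Forth$_\alpha$ and A-Back$_\beta$, with the action quantifiers moved to the front. They may be moved because action sets are non-empty and $G$ does not depend on the action of $B$.

The conditions $F_\Op$ are monotone in $R$. Hence $R\cup R^{-1}$ is a bisimulation whenever $R$ is, and it suffices to consider symmetric bisimulations. A set $X$ is \textbf{closed} (under $R$) if $R[X]\subseteq X$.

\section{Matching actions: an informal discussion}\label{sec:informal}

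To carry an existential statement from $s$ to $t$, one matches each possible witness at $s$ with one at $t$. To carry a universal statement, one matches each possible counterexample at $t$ with one at $s$. Each prefix in the second table arises by doing this to the two quantifiers in the same row of the first table. That is why invariance needs only one argument.

The converse asks for more. If $s\equiv t$, then matching actions exist for each formula, but they may vary with the formula. A bisimulation must supply one match that serves for all formulae. Ann's leaving the decision to Ben can be matched on Monday once we know which restaurant Ben wants, but not before. So one can either reveal the goals before the match is chosen, or let one formula mention several goals. These are our two corrections.

\section{Bisimulation invariance for \CSR}\label{sec:inv}

For a quantifier $Q$, let $\widehat Q(x,x')$ stand for $\forall x\exists x'$ if $Q=\exists$, and for $\forall x'\exists x$ if $Q=\forall$. For any properties $P,P'$,
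\begin{equation}\label{eq:rule}
\widehat Q(x,x')\,\bigl(P(x)\to P'(x')\bigr)
\quad\text{implies}\quad
\bigl(Qx\,P(x)\bigr)\to\bigl(Qx'\,P'(x')\bigr).
\end{equation}
Indeed, for $\exists$ the premise turns a witness to $P$ into a witness to $P'$, and for $\forall$ it turns a counterexample to $P'$ into a counterexample to $P$. By the two tables, if $\Op$ has prefix $Q_1Q_2$, then $F_\Op$ has prefix $\widehat Q_1\widehat Q_2$.

\begin{lemma}[Transfer]\label{lem:transfer}
Let $R$ be a symmetric bisimulation, $sRt$, $X$ closed and $R[Y]\subseteq Y'$. If $s\in\Op(X,Y)$, then $t\in\Op(X,Y')$.
\end{lemma}

\begin{proof}
The matrix of $F_\Op(s,t;R)$ implies
\begin{equation}\label{eq:matrix}
M_s(\sigma;X,Y)\to M_t(\tau;X,Y').
\end{equation}
Indeed, its first inclusion carries the statement $G\subseteq X$ from $s$ to $t$ when that statement is a conjunct of $M$, and from $t$ to $s$ when it is the antecedent. Its second inclusion turns $H_s(\sigma)\subseteq Y$ into $H_t(\tau)\subseteq Y'$. So \eqref{eq:matrix} holds under the prefix $\widehat Q_1\widehat Q_2$. Apply \eqref{eq:rule} to $Q_2$ and then to $Q_1$.
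\end{proof}

\begin{theorem}[Invariance]\label{thm:inv}
If $R$ is a bisimulation in any game model and $sRt$, then $s\equiv t$.
\end{theorem}

\begin{proof}
We may assume that $R$ is symmetric. The closed sets then form a Boolean algebra containing every $V(p)$. By Lemma~\ref{lem:transfer} with $Y'=Y$, the set $\Op(X,Y)$ is closed whenever $X$ and $Y$ are. Hence every truth set is closed.
\end{proof}

\section{The Hennessy--Milner property and expressiveness of \CSR}\label{sec:hm}

\subsection{A counterexample}

\begin{example}\label{ex:lunch}
There are two agents $\aga,\agb$; any further agents have one action each. The states are $s,t,w_0,w_1$. The atom $p$ holds only at $w_1$, and other atoms hold nowhere. Each $w_i$ is its own only successor. The outcomes at $s$ (Monday) and $t$ (Tuesday) are as follows, where $\aga$ chooses the row and $\agb$ the column:
\[
\begin{array}{c|cc}
s & 0 & 1\\ \hline
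0 & w_0 & w_0\\
1 & w_1 & w_1
\end{array}
\qquad\qquad
\begin{array}{c|cc}
t & 0 & 1\\ \hline
0 & w_0 & w_0\\
1 & w_1 & w_1\\
d & w_0 & w_1
\end{array}
\]
\end{example}

\begin{proposition}[Failure of the Hennessy--Milner property]\label{prop:fail}
In Example~\ref{ex:lunch}, the states $s$ and $t$ satisfy the same formulae of the full logic \CSR. For every non-empty $\Omega$, no bisimulation relates them.
\end{proposition}

\begin{proof}
Let $W=\{w_0,w_1\}$. At both $s$ and $t$, all outcomes lie in $W$, and $\aga$ alone can force either of them. We claim that, for all $X,Y$, each of the two states belongs to $\Op^{A,B}(X,Y)$ exactly under the following condition:
\[
\begin{array}{l|l|l}
 & \Op_c & \Op_\alpha\text{ and }\Op_\beta\\ \hline
\aga\in A & W\cap X\cap Y\ne\emptyset & W\cap X\subseteq Y\\
\aga\in B\setminus A & W\subseteq X\ \wedge\ W\cap Y\ne\emptyset & W\subseteq X\ \to\ W\cap Y\ne\emptyset\\
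\aga\notin A\cup B & W\subseteq X\ \wedge\ W\subseteq Y & W\subseteq X\ \to\ W\subseteq Y
\end{array}
\]
For the first row, every pair with $G\subseteq X$ has $\emptyset\ne H\subseteq W\cap X$. Also, for each $w\in W\cap X$, some $\sigma_A$ gives $G=H=\{w\}$ whatever $\sigma_B$ is. For the second row, always $G=W$, and $B$ can make $H$ either singleton by an action independent of $\sigma_A$. For the third row, always $G=H=W$. This proves the claim. So $s$ and $t$ agree on all formulae $\Op^{A,B}(\phi,\psi)$. They agree on atoms, and hence on all formulae.

Now suppose that a symmetric bisimulation $R$ relates $s$ and $t$. Because of $p$, it does not relate $w_0$ and $w_1$. Take $A=\{\aga\}$, and note that the action $i$ of $\aga$ at $s$ always gives $H_s=\{w_i\}$.

If $\Op_c\in\Omega$, take $B=\{\agb\}$. In $F_{\Op_c}(t,s;R)$, the action $d$ at $t$ is answered by some $i$ at $s$. Let $\agb$ then play $1-i$ at $t$. The condition requires $\{w_i\}\subseteq R[\{w_{1-i}\}]$, which is false.

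If $\Op\in\Omega$ is $\Op_\alpha$ or $\Op_\beta$, take $B=\emptyset$. In $F_\Op(s,t;R)$, the action $\tau_A=d$ is answered by some $\sigma_A=i$. The condition requires $W\subseteq R[\{w_i\}]$, which is also false.
\end{proof}

The sketch in \cite{GJ} uses modal formulae that each test one pair of sets of states. It does not address the dependence of the matching action on that pair, described in Section~\ref{sec:informal}.

Both corrections use the following standard fact.

\begin{lemma}[Definability]\label{lem:def}
Consider a finite model and a language closed under the Boolean connectives. Every set $X$ that is closed under equivalence in that language is a truth set.
\end{lemma}

\begin{proof}
For $u\in X$ and $v\notin X$, choose a formula $\delta_{uv}$ true at $u$ and false at $v$. Then $X$ is the truth set of $\bigvee_{u\in X}\bigwedge_{v\notin X}\delta_{uv}$.
\end{proof}

\subsection{A bisimulation that matches \CSR}

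Fix $\Op,A,B$, and let $D_s(X)=\{\sigma_A\mid\Out[s,\sigma_A]\subseteq X\}$. An \textbf{$X$-plan} at $s$ is a set $\pi$ of pairs $(\sigma_A,\sigma_B)$ at $s$, all with $\sigma_A\in D_s(X)$, such that:
\begin{itemize}
\item for $\Op_c$: $\pi$ has exactly one element;
\item for $\Op_\alpha$: $\pi=D_s(X)\times\{\sigma_B\}$ for some $\sigma_B$;
\item for $\Op_\beta$: every $\sigma_A\in D_s(X)$ is the first component of a pair in $\pi$.
\end{itemize}
Put $H_s(\pi)=\bigcup_{\sigma\in\pi}H_s(\sigma)$. The three truth conditions then take the same form:
\begin{equation}\label{eq:plan}
s\in\Op(X,Y)\quad\text{iff}\quad H_s(\pi)\subseteq Y\text{ for some $X$-plan $\pi$ at $s$.}
\end{equation}

\begin{definition}[Plan bisimulation]
A symmetric relation $R$ is a \textbf{plan bisimulation} if, whenever $sRt$, the states $s,t$ satisfy the same atoms and the following holds for all $\Op\in\Omega$, all $A,B$ and all closed $X$: for every $X$-plan $\pi$ at $s$ there is an $X$-plan $\pi'$ at $t$ with $H_t(\pi')\subseteq R[H_s(\pi)]$.
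\end{definition}

Every symmetric bisimulation is a plan bisimulation, by \eqref{eq:plan} and Lemma~\ref{lem:transfer} with $Y=H_s(\pi)$ and $Y'=R[Y]$.

\begin{theorem}[Hennessy--Milner property for plan bisimulations]\label{thm:plan}
In any game model, states related by a plan bisimulation satisfy the same formulae. In a finite game model, $\equiv$ is a plan bisimulation.
\end{theorem}

\begin{proof}
For a plan bisimulation, \eqref{eq:plan} shows that $\Op(X,Y)$ is closed whenever $X$ and $Y$ are. So all truth sets are closed, as in Theorem~\ref{thm:inv}.

Now let $R$ be $\equiv$ in a finite model. Let $sRt$, let $X$ be closed, and let $\pi$ be an $X$-plan at $s$. The set $Y=R[H_s(\pi)]$ is closed and contains $H_s(\pi)$, so $s\in\Op(X,Y)$. By Lemma~\ref{lem:def}, $X$ and $Y$ are truth sets, and hence so is $\Op(X,Y)$. Therefore $t\in\Op(X,Y)$, and \eqref{eq:plan} gives the required $\pi'$.
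\end{proof}

\subsection{A logic that matches the original bisimulations}

Let $\bigodot^{Q}$ mean $\bigwedge$ if $Q=\exists$, and $\bigvee$ if $Q=\forall$. Empty conjunctions are true and empty disjunctions are false. With this notation, rule \eqref{eq:rule} can be made reversible.

\begin{lemma}[Reversible rule]\label{lem:exact}
For properties $P_i,P'_i$ $(i\in I)$, the following are equivalent:
\begin{enumerate}
\item[(a)] $\widehat Q(x,x')\,\bigwedge_{i\in I}\bigl(P_i(x)\to P'_i(x')\bigr)$;
\item[(b)] for every $J\subseteq I$: \ $\bigl(Qx\,\bigodot^Q_{i\in J}P_i(x)\bigr)\to\bigl(Qx'\,\bigodot^Q_{i\in J}P'_i(x')\bigr)$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:rule}, (a) implies (b). Assume (b). If $Q=\exists$, then for a given $x$ take $J=\{i\mid P_i(x)\}$. The antecedent in (b) holds, and the consequent supplies the required $x'$. If $Q=\forall$, then for a given $x'$ take $J=\{i\mid\neg P'_i(x')\}$. The consequent fails, so some $x$ falsifies every $P_i$ with $i\in J$, as required.
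\end{proof}

The language $\CSR^+$ is built from atoms by the Boolean connectives and formulae $\Op^{A,B}\Gamma$, where $\Op\in\Omega$ and $\Gamma$ is a finite set of finite sets of pairs of formulae. Write the prefix of $\Op$ as $Q_1x\,Q_2y$, so that $x$ and $y$ are the components of $\sigma$ in some order. Then $\Op^{A,B}\Gamma$ is true at $s$ iff
\[
Q_1x\ \bigodot\nolimits^{Q_1}_{\Delta\in\Gamma}\ Q_2y\ \bigodot\nolimits^{Q_2}_{(\phi,\psi)\in\Delta}\ M_s(\sigma;\ext\phi,\ext\psi).
\]
We also use this definition with sets of states in place of formulae. The original operator is the case $\Gamma=\{\{(\phi,\psi)\}\}$. In Example~\ref{ex:lunch}, the formula
\[
\Op_c^{\{\aga\},\{\agb\}}\bigl\{\{(\top,p)\},\{(\top,\neg p)\}\bigr\}
\]
says that one action of $\aga$ lets $\agb$ force $p$ and also lets $\agb$ force $\neg p$. It is true at $t$ and false at $s$.

\begin{theorem}[Hennessy--Milner property for $\CSR^+$]\label{thm:plus}
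In any game model, states related by a bisimulation in the sense of Definition~\ref{def:bis} satisfy the same $\CSR^+$-formulae. In a finite game model, $\CSR^+$-equivalence is such a bisimulation.
\end{theorem}

\begin{proof}
Let $R$ be symmetric, and let $I$ be the set of pairs of closed sets. Fix $\Op,A,B$ and states $s,t$. Apply Lemma~\ref{lem:exact} to $Q_2$ with index set $I$, and then to $Q_1$ with index set $\mathcal P(I)$. This shows that
\begin{equation}\label{eq:all}
\widehat Q_1\widehat Q_2\ \bigwedge_{(X,Y)\in I}\bigl(M_s(\sigma;X,Y)\to M_t(\tau;X,Y)\bigr)
\end{equation}
holds iff, for every $\Gamma\subseteq\mathcal P(I)$, the truth of $\Op\Gamma$ at $s$ implies its truth at $t$.

If $R$ is a bisimulation and $sRt$, then \eqref{eq:all} holds by \eqref{eq:matrix}. Invariance follows as in Theorem~\ref{thm:inv}.

Conversely, let $R$ be $\CSR^+$-equivalence in a finite model, and let $sRt$. The set $I$ is finite, so by Lemma~\ref{lem:def} each $\Op\Gamma$ with $\Gamma\subseteq\mathcal P(I)$ is expressed by a formula. Hence \eqref{eq:all} holds. It has the prefix of $F_\Op(s,t;R)$, so it remains to show that its matrix implies the matrix of $F_\Op(s,t;R)$. Each set $R[Z]$ is closed and contains $Z$, which allows the following choices of $(X,Y)$.
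\begin{itemize}
\item For any operator, $(S,R[H_s(\sigma)])$ makes $M_s$ true. So $M_t$ is true, and $H_t(\tau)\subseteq R[H_s(\sigma)]$.
\item For $\Op_c$, $(R[G_s(\sigma)],S)$ makes $M_s$ true. So $M_t$ is true, and $G_t(\tau)\subseteq R[G_s(\sigma)]$.
\item For $\Op_\alpha$ and $\Op_\beta$, $(R[G_t(\tau)],\emptyset)$ makes $M_t$ false, as $H_t(\tau)\ne\emptyset$. So $M_s$ is false, and $G_s(\sigma)\subseteq R[G_t(\tau)]$.
\end{itemize}
Since $R$ is symmetric and respects atoms, it is a bisimulation.
\end{proof}

\section{Concluding remarks}\label{sec:end}

The bisimulations of Goranko and Ju are a sound method for showing that two states agree on \CSR, and their soundness comes down to two applications of rule \eqref{eq:rule}. In finite models they characterise equivalence in $\CSR^+$, which is strictly more expressive than \CSR\ when there are at least two agents. Equivalence in \CSR\ itself is characterised, in finite models, by plan bisimulations. Two natural next steps are to axiomatise $\CSR^+$, and to compare its expressive power with that of the coalition logics in \cite{GE}.

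\end{document}
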